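\documentclass{scrartcl}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ii}{{\bf i}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\tol}{\operatorname{tol}}
\newcommand{\Gap}{\operatorname{Gap}}

\begin{document}

\title{The price of sub-quadratic time in sparse covariance detection: a conditional lower bound for error-tolerant algebraic algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Given $n$ observations of $p$ variables, hard thresholding of the sample covariance matrix detects entries as small as $\sqrt{\log p/n}$, but it inspects all $p^2$ pairs. Can the same sensitivity be attained in time $p^{2-\epsilon}$? We give a conditional negative answer for a broad class of algorithms, already for Gaussian data with a single correlated pair. These algorithms access the data through polynomial statistics of any degree, selected adaptively from a large data-independent library, and tolerate small errors in the values they read. Assuming the Orthogonal Vectors hypothesis for machines with real arithmetic, we prove that for every $\epsilon\in(0,1)$ there is a $\delta>0$ such that, when $(\log p)^{1/\delta}\le n\le p^{1-\epsilon}$, no such algorithm detects an entry of size $n^{-1/2+\delta}$ in $O(p^{2-\epsilon})$ operations. Under the standard randomized Strong Exponential Time Hypothesis, the same bound holds for exactly evaluating any polynomial of degree at most $n^\delta$ whose sign detects the entry. For $n=p^\beta$ with $\beta\le1/8$, known amplification techniques show that the threshold $n^{-1/2+o(1)}$ is sharp. The main tool is an unconditional worst-case to average-case reduction for this class of algorithms, based on complex perturbations with random phases.

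\medskip\noindent
Keywords: sparse covariance matrix, sub-quadratic time complexity, statistical-computational gap, light bulb problem.
\end{abstract}

\section{Introduction}

Let ${\bf z}_1,\dots,{\bf z}_n$ be i.i.d.\ observations of a centered random vector in $\R^p$ whose covariance matrix $\Sigma$ is sparse. The usual way to locate the non-zero entries of $\Sigma$ is to form $S=\frac1n\sum_t{\bf z}_t{\bf z}_t^T$ and discard its small entries. For Gaussian data with unit variances this finds an entry of size $\mu$ once $n\gtrsim\mu^{-2}\log p$, which is statistically optimal. Its runtime, however, is at least $p^2$, even when both the input and the output are much smaller.

Shwartz and Nadler \cite{SN} asked whether the large entries can be found in sub-quadratic time. They gave two algorithms whose runtime is nearly linear in the size of the data, but which need $n\gtrsim\mu^{-2}p\log p$ samples. Methods based on fast matrix multiplication \cite{GValiant,KKK,Alman} need far fewer. Still, as $\mu\to0$, they save a fixed power of $p$ only if $n$ exceeds $\mu^{-2}$ by a fixed power of $1/\mu$. The question behind all these works thus remains: must sub-quadratic time be paid for in statistical accuracy?

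In this paper we show that it must, for a broad class of algorithms and under a worst-case complexity hypothesis. In Section \ref{sec:setup} we define the class, which we call \emph{tolerant algebraic algorithms}. Such an algorithm may add and multiply the data in any way, and may process the resulting statistics in any way. There are two restrictions. The statistics it reads must come from a data-independent library, which may be super-polynomially large. It must also remain correct if each of them is perturbed by, roughly, a vanishing fraction of its standard error.

In Section \ref{sec:transfer} we prove our main technical result, Theorem \ref{thm:transfer}. It states that a tolerant algorithm which detects one correlated pair in Gaussian data can be used to solve a \emph{worst-case} inner product problem. In Section \ref{sec:lower} we deduce the lower bound, Theorem \ref{thm:main}. Under the real-arithmetic form of the Orthogonal Vectors hypothesis, and for $(\log p)^{1/\delta}\le n\le p^{1-\epsilon}$, tolerant algorithms with runtime $O(p^{2-\epsilon})$ cannot detect an entry of size $n^{-1/2+\delta}$, where $\delta=\delta(\epsilon)>0$. In particular, they do not attain the minimax estimation rate. Theorem \ref{thm:ptf} gives the same bound for exactly evaluating any successful low-degree polynomial test. It needs no tolerance assumption, and only the standard form of the hypothesis.

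Finally, in Section \ref{sec:upper} we adapt known techniques to show that when $n$ is a small power of $p$, an entry of size $n^{-1/2+\delta}$ can be detected within the same class in time $p^{2-\Omega(\delta)}$. We do not prove a lower bound for all algorithms; Remark \ref{rem:scope} describes what is left out.

\subsection{Related works}

The statistical theory of thresholding is due to Bickel and Levina \cite{BL}, among others, and its minimax optimality was established by Cai and Zhou \cite{CZ}. On the computational side, detecting a single correlated pair is the Gaussian form of the \emph{light bulb problem} \cite{LValiant}. G.~Valiant \cite{GValiant} gave the first algorithm with an exponent below two that does not depend on the correlation, and it was improved and simplified in \cite{KKK,Alman}. Close to the noise level much less is known. For random binary vectors of length $c\log p$, Alman, Andoni and Zhang \cite{AAZ} find the closest pair in time $p^{2-\Omega(\log\log c/\log c)}$, a saving that vanishes as $c$ grows. Dagan and Shamir \cite{DS} proved memory and communication lower bounds for very weak correlations, and suggested that quadratic runtime is needed as well.

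The results closest to ours are worst-case ones. Building on \cite{Williams,ARW}, Rubinstein \cite{Rub} and Chen \cite{Chen} proved nearly quadratic conditional lower bounds for approximate inner product search. Chen also determined which approximation ratios admit a truly sub-quadratic algorithm. Our Lemma \ref{lem:gap} is a version of their construction. Their hard instances, however, are highly structured, and are not samples from a population with a sparse covariance matrix. The passage to such samples is the contribution of this paper. Fine-grained worst-case to average-case reductions are known for evaluating certain specific polynomials over finite fields \cite{BRSV}. In our setting the polynomials are chosen by the algorithm, and all we know about them is that they solve a testing problem.

Statistical-computational gaps are usually studied through reductions from planted clique \cite{BR,CW} or through the low-degree method \cite{KWB}. These tools separate polynomial from super-polynomial time. In our problem polynomials of logarithmic degree do succeed, and the issue is the cost of evaluating them. To handle general polynomial tests we use a bound of Kelley and Meka \cite{KM} on derivatives at a Gaussian point, which builds on work of Kane \cite{Kane}.

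\section{Notation and Problem Setup}
\label{sec:setup}

We write $[p]=\{1,\dots,p\}$ and $\ii=\sqrt{-1}$. For vectors, matrices and tensors, $\|\cdot\|$ is the Euclidean (Frobenius) norm, and $\langle\cdot,\cdot\rangle$ is the bilinear pairing, with no conjugation or normalization. The data form a matrix $Z\in\R^{p\times n}$ with i.i.d.\ $N(0,\Sigma)$ columns, and $S=ZZ^T/n$. For $u\ne v$, let $E_{uv}$ be the matrix with ones at $(u,v)$ and $(v,u)$ and zeros elsewhere.

\paragraph{Problem Setup.} For a known $0<\mu\le1/2$, decide between
\[
\HH_0:\ \Sigma=I\qquad\text{vs.}\qquad \HH_1:\ \Sigma=I+\mu E_{uv},\quad\{u,v\}\text{ a uniformly random pair}.
\]
This is the simplest case of finding the large entries of a sparse covariance matrix. In asymptotic statements $p\to\infty$, and an algorithm is required to work for all large $p$. The parameters $n=n(p)$ and $\mu=\mu(p)$ are rational numbers of $O(\log p)$ bits, computable in $O(p)$ time.

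\paragraph{Tolerant algebraic algorithms.} By a \emph{real machine} we mean a random access machine that performs real arithmetic, square roots and comparisons, and draws Gaussian variables and random indices, at unit cost. An \emph{algebraic algorithm} is a real machine with a separate set of \emph{data registers}, which initially hold the entries of $Z$. One operation stores in a data register either a constant from ordinary memory, or the sum, difference or product of two data registers. Hence every data register holds $f(Z)$ for some real polynomial $f$. The rest of the machine is unrestricted, but it learns about $Z$ only by \emph{reading} data registers.

Let $\nabla^kf$ be the tensor of $k$-th derivatives of $f$ with respect to the $np$ entries of $Z$. For $0<\lambda\le1$, define
\begin{equation}\label{eq:tol}
\tol_\lambda(f;Z)=\max_{k\ge1}\ \lambda^k\|\nabla^kf(Z)\|.
\end{equation}
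The term $k=1$ is $\lambda$ times the delta-method standard error of $f$ under $\HH_0$, and the other terms are its higher order analogues. A read of $f$ is \emph{$\lambda$-admissible} if it returns a real number within $\tol_\lambda(f;Z)$ of $f(Z)$.

The algorithm has \emph{library size} $M$ if, for each outcome of its internal randomness, there is a set of at most $M$ polynomials that contains every polynomial it may read, whatever the earlier reads returned. It is a \emph{$\lambda$-tolerant detector with runtime $T$} if under each of $\HH_0$ and $\HH_1$ the following holds with probability at least $2/3$, over the data and the internal randomness: for every $\lambda$-admissible way to answer the reads, it stops within $T$ operations with the correct decision.

For example, consider a bilinear statistic $f={\bf x}^TS{\bf y}$. Except with probability $e^{-\Omega(n)}$ we have $\|Z^T{\bf x}\|\le2\sqrt n\|{\bf x}\|$ and $\|Z^T{\bf y}\|\le2\sqrt n\|{\bf y}\|$. Differentiating twice then gives
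\begin{equation}\label{eq:bilinear}
\tol_\lambda(f;Z)\le4\lambda\|{\bf x}\|\|{\bf y}\|/\sqrt n ,
\end{equation}
which is at most $4\lambda$ standard deviations of $f$ under $\HH_0$. In particular, hard thresholding is a $1$-tolerant detector with library size $p^2$ whenever $\mu\ge C\sqrt{\log p/n}$, for a large enough constant $C$.

\begin{remark}\label{rem:scope}
Any arithmetic circuit, followed by any processing of its outputs, is an algebraic algorithm with $M\le T$. This allows the FFT, linear sketches, tensor powers and fast matrix multiplication. Adaptive searches are allowed too. Both algorithms of \cite{SN} read only bilinear statistics from a library of polynomial size, and Eq.~\eqref{eq:bilinear} bounds the errors they are asked to tolerate. Our results do not cover methods whose success relies on a precise digital copy of the data, such as hashing the signs of the observations or computing with them over a finite field. Nor do they cover an unrestricted data-dependent choice of coefficients.
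\end{remark}

\paragraph{Complexity hypothesis.} In the Orthogonal Vectors (OV) problem one is given two lists of $N$ vectors in $\{0,1\}^m$, and must decide whether some vector of the first list is orthogonal to some vector of the second. The \emph{OV hypothesis} states that for every $\epsilon>0$ there is a $c$ such that no randomized algorithm with error at most $1/3$ solves this problem for $m=\lceil c\log N\rceil$ in time $O(N^{2-\epsilon})$. It follows from the randomized Strong Exponential Time Hypothesis (SETH) \cite{Williams}, and is not affected by the recent algorithms for 3SUM and shortest paths \cite{AVW}. The \emph{real OV hypothesis} is the same statement for real machines, and is formally stronger.

\section{From Gaussian data to worst-case inputs}
\label{sec:transfer}

Let $\gamma\ge1$ and let $g\ge2$ be an integer. An instance of the problem $\Gap(N,d,\gamma,g)$ consists of vectors ${\bf a}_1,\dots,{\bf a}_N,{\bf b}_1,\dots,{\bf b}_N\in\R^d$, all of squared norm at most $\gamma$. It is a \emph{no-instance} if $|\langle{\bf a}_i,{\bf b}_j\rangle|\le1/g$ for all $i,j$. It is a \emph{yes-instance} if this holds for all pairs but one, whose inner product equals $1$.

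It is easy to generate $p=2N$ Gaussian variables with cross-covariances $\mu\langle{\bf a}_i,{\bf b}_j\rangle$. If $g\gg\mu\sqrt n$, each unwanted entry lies below the sampling noise. Together, however, these entries form a dense low rank matrix which is easy to notice, and a detector has no obligation on such data. Removing them exactly is not a promising route either. A fast sampler for the exactly sparse matrix could produce extra samples, and the algorithm of Section \ref{sec:upper} would then solve the instance.

Instead, we make the unwanted entries invisible. The first observation is that the arithmetic of an algebraic algorithm can be carried out on complex data. As is classical, the mean of a polynomial of a centered complex Gaussian vector $\xi$ depends only on the moments $\E\xi_i\xi_j$, which can vanish even though $\E|\xi_i|^2>0$. This lets us prescribe the cross-covariances without creating any within the two lists. The second observation is that multiplying each variable by a random phase prevents the small entries from accumulating. Random signs would not suffice, since they leave $\sum_{ij}S_{ij}^2$ unchanged. The following lemma, proven in the appendix, makes this precise. Note that its bound depends neither on $p$ nor on the degree.

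\begin{lemma}\label{lem:phase}
Let $\Xi^0\in\mathbb{C}^{p\times n}$ have i.i.d.\ columns, distributed as a vector $\xi$ whose real and imaginary parts are centered and jointly Gaussian, with
\begin{equation}\label{eq:small}
\E|\xi_i|^2\le\kappa,\qquad|\E\xi_i\xi_j|\le\kappa/\sqrt n\qquad\text{for all }i,j\in[p].
\end{equation}
Let $J\subset[p]$ have at most two elements. Let $\Phi$ be a diagonal matrix, independent of $\Xi^0$, with $\Phi_{ii}=1$ for $i\in J$ and all other diagonal entries independent and uniform on the unit circle. If $q\ge1$ is an integer with $20q\sqrt\kappa\le\lambda$, then for every real polynomial $f$ and every fixed $Z\in\R^{p\times n}$,
\[
\Pr\big[\,|f(Z+\Phi\Xi^0)-f(Z)|>\tol_\lambda(f;Z)\,\big]\le9^{-q}.
\]
\end{lemma}

We now describe the reduction. Given an instance of $\Gap$ and unit complex numbers $\zeta_1,\dots,\zeta_p,\omega$, define $V\in\mathbb{C}^{p\times n}$ by
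\begin{equation}\label{eq:V}
V_{it}=\omega\zeta_i\sqrt{\mu/2}\,\langle{\bf a}_i,{\bf h}_t+\ii{\bf h}'_t\rangle,\qquad
V_{N+j,t}=\zeta_{N+j}\sqrt{\mu/2}\,\langle{\bf b}_j,{\bf h}_t-\ii{\bf h}'_t\rangle ,
\end{equation}
for $i,j\in[N]$ and $t\in[n]$, where all ${\bf h}_t,{\bf h}'_t$ are independent $N(0,I_d)$ vectors. With $G,U,U'$ further independent $p\times n$ matrices of i.i.d.\ $N(0,1)$ entries, let
\begin{equation}\label{eq:X}
X=G+\sqrt\mu\,(U+\ii U')+V.
\end{equation}
The phases also rotate the large entry, if there is one. To rotate it back we try all values of $\omega$ in
\[
\Omega=\Big\{\pm\frac{g+\ii j}{g-\ii j}\ :\ j=-g,\dots,g-1\Big\}.
\]
This set has $4g$ points, and every point of the unit circle is within distance $1/g$ of one of them. The procedure is given in Algorithm \ref{alg}.

\begin{algorithm}[t]
\caption{\tt SolveGap$({\bf a}_1,\dots,{\bf a}_N,{\bf b}_1,\dots,{\bf b}_N)$}
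\label{alg}
\begin{algorithmic}[1]
\REQUIRE An instance of $\Gap(N,d,\gamma,g)$, and a detector with runtime $T$ for $p=2N$.
\ENSURE ``yes'' or ``no''.
\STATE Draw $\zeta_1,\dots,\zeta_p$ independently and uniformly from the unit circle
\FOR{$\omega\in\Omega$}
\FOR{$r=1,\dots,K$, where $K=\lceil90\log p\rceil$}
\STATE Draw a fresh $X$ by Eq.~\eqref{eq:X}, and permute its rows uniformly at random
\STATE Run the detector for at most $T$ operations, with $X$ in its data registers and fresh internal randomness. Use complex arithmetic in the data registers, and answer each read by the real part of the register
\ENDFOR
\STATE If more than $K/2$ of these runs decided $\HH_1$, return ``yes''
\ENDFOR
\RETURN ``no''
\end{algorithmic}
\end{algorithm}

In a yes-instance and for the right $\omega$, the matrix $X$ is the sum of a real sample from $N(0,I+\mu E_{uv})$ and an independent perturbation as in Lemma \ref{lem:phase}. Algorithm \ref{alg} never learns this real sample. Nonetheless, with high probability all its answers are admissible for it. This yields the following theorem, which uses no complexity hypothesis.

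\begin{theorem}\label{thm:transfer}
Let $p=2N$ be sufficiently large, and suppose there is a $\lambda$-tolerant detector for $(p,n,\mu)$ with runtime $T$ and library size $M$. Let $q=\lceil\log M+3\log p\rceil$ and $\kappa=(\lambda/(20q))^2$. If $g\le p$ and
\begin{equation}\label{eq:cond}
3\mu\gamma\le\kappa,\qquad\mu\sqrt n\le\kappa g,
\end{equation}
then Algorithm \ref{alg} is correct with probability at least $1-p^{-3}$ on every yes-instance and every no-instance of $\Gap(N,d,\gamma,g)$. It uses $O(g(T+npd)\log p)$ operations on a real machine.
\end{theorem}

\section{A nearly quadratic lower bound}
\label{sec:lower}

To apply Theorem \ref{thm:transfer} we need hard instances of $\Gap$ in which $\gamma$ is only polynomial in $g$. The next lemma supplies them. Its proof follows \cite{Rub,Chen}, with an added isolation step in the spirit of \cite{VV}.

\begin{lemma}\label{lem:gap}
For all $c>0$ and $0<\eta<1$ there is a constant $C$ such that the following holds for large $N$ and every integer $2\le g\le N$. A randomized algorithm with runtime $N^{1+\eta}g^C\operatorname{polylog}N$ maps an OV instance with $m=\lceil c\log N\rceil$ to $O(N^\eta\log^2N)$ instances of $\Gap(N,d,g^C,g)$, where $d\le g^C\log N$. With probability at least $0.99$, all of them are no-instances if there is no orthogonal pair, and at least one is a yes-instance otherwise.
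\end{lemma}

Combining the two results gives our main theorem.

\begin{theorem}\label{thm:main}
Assume the real OV hypothesis. For every $0<\epsilon<1$ there is a $\delta>0$ such that, if
\begin{equation}\label{eq:range}
(\log p)^{1/\delta}\le n\le p^{1-\epsilon}\qquad\text{and}\qquad\mu\le n^{-1/2+\delta},
\end{equation}
then there is no $n^{-\delta}$-tolerant detector with library size at most $p^{n^\delta}$ and runtime $O(p^{2-\epsilon})$.
\end{theorem}

The upper limit on $n$ is natural, since beyond it the input itself has more than $p^{2-\epsilon}$ entries. The theorem has an immediate consequence for estimation.

\begin{corollary}\label{cor:est}
Assume the real OV hypothesis, and let $\epsilon,\delta,n$ be as in Theorem \ref{thm:main}. No algebraic algorithm with library size at most $p^{n^\delta}$ has the following property. For every $\Sigma=I+\mu E_{uv}$ with $0\le\mu\le1/2$, with probability at least $2/3$, and for all $n^{-\delta}$-admissible reads, it lists in $O(p^{2-\epsilon})$ operations the non-zero entries of a matrix $\hat\Sigma$ with
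\[
\max_{i,j}|\hat\Sigma_{ij}-\Sigma_{ij}|\le\tfrac14n^{-1/2+\delta}.
\]
\end{corollary}
\begin{proof}
Let $\mu$ be the power of two in $(\frac12n^{-1/2+\delta},n^{-1/2+\delta}]$. Scanning the list for an off-diagonal entry above $\mu/2$ would give a detector excluded by Theorem \ref{thm:main}.
\end{proof}

The same conclusion holds for the operator and Frobenius norms, which dominate the largest entry. In contrast, by Eq.~\eqref{eq:bilinear}, hard thresholding has error $O(\sqrt{\log p/n})$ on these matrices, for all admissible reads.

\subsection{Polynomial tests}

A \emph{polynomial test} decides $\HH_1$ if $f(Z)>0$, and $\HH_0$ otherwise. We call it \emph{successful} if both its error probabilities are at most $1/4$. For such tests, tolerance is automatic.

\begin{lemma}\label{lem:sign}
There is an absolute constant $C_0\ge1$ such that, if $f$ has degree at most $D\ge1$ and $\lambda\le1/(C_0D^4)$, then under each of $\HH_0$ and $\HH_1$,
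\[
\Pr\big[\tol_\lambda(f;Z)\le|f(Z)|/2\big]\ge11/12 .
\]
\end{lemma}

Moreover, the value of $f$ at a complex point is determined by its values at $D+1$ real points. Hence the following theorem places no restriction on how $f$ is evaluated. A \emph{$w$-bit matrix} is one whose entries are integer multiples of $2^{-w}$ of absolute value at most $2^w$.

\begin{theorem}\label{thm:ptf}
Assume the OV hypothesis, or randomized SETH. For all $0<\epsilon<1$ and $a\ge1$ there is a $\delta>0$ such that the following holds under Eq.~\eqref{eq:range}. If $f=f_p$ are successful polynomial tests with rational coefficients and degree at most $n^\delta$, then no algorithm evaluates them exactly on all $w$-bit matrices in time $O(p^{2-\epsilon}w^a)$.
\end{theorem}

\section{Relation between sample size, signal strength and runtime}
\label{sec:upper}

We next show that a polynomial loss in sensitivity is also sufficient. The test below uses the amplification and grouping ideas of \cite{GValiant,KKK,Alman}, and we claim no novelty for it. We include it to verify that the upper bound holds in the class to which the lower bound applies. Its constants are not optimized.

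\begin{theorem}\label{thm:upper}
Fix $0<\delta<1/2$, and suppose that $(\log p)^{1/\delta}\le n\le p^{1/8}$ and $n^{-1/2+\delta}\le\mu\le1/2$. There is a polynomial test of degree $O(\log p/\log n)$, with both error probabilities tending to zero, that can be evaluated with $O(p^{2-\delta/33})$ additions, subtractions and multiplications.
\end{theorem}

\begin{corollary}\label{cor:sharp}
Let $n=\lfloor p^\beta\rfloor$ for a rational $0<\beta\le1/8$, and consider $(1/\log p)$-tolerant detectors with library size polynomial in $p$. If $\mu\ge n^{-1/2+\Omega(1)}$, one of them has runtime $O(p^{2-\epsilon})$ for some $\epsilon>0$. If $\mu\le n^{-1/2+o(1)}$ and the real OV hypothesis holds, none of them does.
\end{corollary}
\begin{proof}
Here the test of Theorem \ref{thm:upper} has bounded degree, so it is $(1/\log p)$-tolerant by Lemma \ref{lem:sign}. For the second claim we may assume $\epsilon\le1/2$. Theorem \ref{thm:main} then applies, since $n^{-\delta}\le1/\log p$ for large $p$.
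\end{proof}

Table \ref{table} places these results next to the earlier ones.

\begin{table}[t]
\centering\small
\begin{tabular}{|l|c|c|}\hline
 & \textit{Size of the entry} & \textit{Runtime}\\\hline
Hard thresholding & $\mu\gtrsim\sqrt{\log p/n}$ & $O(np^2)$\\\hline
Tree-based algorithm \cite{SN} & $\mu\gtrsim\sqrt{p\log p/n}$ & $O(np\log^2p)$\\\hline
Upper bound (Theorem \ref{thm:upper}) & $\mu\ge n^{-1/2+\delta}$ & $O(p^{2-\delta/33})$\\\hline
Lower bound (Theorem \ref{thm:main}) & $\mu\le n^{-1/2+\delta(\epsilon)}$ & not $O(p^{2-\epsilon})$\\\hline
\end{tabular}
\caption{Detection of a single entry. The last two rows hold in the ranges of $n$ stated in the theorems. The last row concerns tolerant algebraic algorithms and assumes the real OV hypothesis.}
\label{table}
\end{table}

\section{Summary}

We studied whether the sensitivity of covariance thresholding can be retained in truly sub-quadratic time. For tolerant algebraic algorithms and for low-degree polynomial tests, and under the respective forms of the OV hypothesis, we showed that it cannot. When $n$ is a small power of $p$, the boundary lies at entries of size $n^{-1/2+o(1)}$.

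Several questions remain open. The main one is whether the lower bound holds for all algorithms. Our reduction evaluates statistics at complex points, and we do not know how to avoid this. In addition, the function $\delta(\epsilon)$ depends on the unspecified constant in the OV hypothesis, so we do not determine whether the best exponent is $2-\Theta(\delta)$. Finally, our results say nothing about the regime where $n$ is comparable to $p$. There the natural question is whether statistically optimal detection is as costly as matrix multiplication.

\appendix
\section{Appendix - Proofs}

\subsection{Proof of Lemma \ref{lem:phase}}
\begin{proof}
Let $\Xi=\Phi\Xi^0$. We first show that for every $m\ge1$ and every real tensor $B\in(\R^{p\times n})^{\otimes m}$, not necessarily symmetric,
\begin{equation}\label{eq:moment}
\E|\langle B,\Xi^{\otimes m}\rangle|^2\le(3m^2\kappa)^m\|B\|^2 .
\end{equation}
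For a tuple of rows $I=(i_1,\dots,i_m)\in[p]^m$, let $B_I\in(\R^n)^{\otimes m}$ be the corresponding slice of $B$, and put
\[
Y_I=\sum_{t_1,\dots,t_m\in[n]}(B_I)_{t_1\dots t_m}\prod_{l=1}^m\Xi^0_{i_lt_l},\qquad\Phi_I=\prod_{l=1}^m\Phi_{i_li_l}.
\]
Then $\langle B,\Xi^{\otimes m}\rangle=\sum_I\Phi_IY_I$ and $\|B\|^2=\sum_I\|B_I\|^2$.

\emph{A single tuple.} By Wick's formula, $\E Y_I\overline{Y_I}$ is a sum over the $(2m-1)!!$ pairings of the $m$ factors of $Y_I$ and the $m$ factors of $\overline{Y_I}$. Fix a pairing with $s$ pairs inside $Y_I$. It has $s$ pairs inside $\overline{Y_I}$, and $m-2s$ pairs across. The columns of $\Xi^0$ are i.i.d., so each pair forces its two column indices to agree, and contributes a factor that does not depend on their common value. By Eq.~\eqref{eq:small} and the Cauchy--Schwarz inequality, this factor has modulus at most $\kappa/\sqrt n$ for an inside pair, and at most $\kappa$ for a pair across.

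The remaining sum over column indices is the inner product of two tensors. Each is obtained from $B_I$ by taking $s$ partial traces and permuting the other indices. A partial trace multiplies the norm by at most $\sqrt n$. Hence the pairing contributes, in modulus, at most
\[
(\kappa/\sqrt n)^{2s}\,\kappa^{m-2s}\,n^s\|B_I\|^2=\kappa^m\|B_I\|^2 .
\]
By the AM--GM inequality $(2m-1)!!\le m^m$, and thus $\E|Y_I|^2\le(m\kappa)^m\|B_I\|^2$.

\emph{Summing over tuples.} Call $I$ and $I'$ equivalent if every index outside $J$ occurs in them equally often. Then $\E\Phi_I\overline{\Phi_{I'}}$ equals $1$ for equivalent tuples and $0$ otherwise. Each entry of a tuple equivalent to $I$ lies in $\{i_1,\dots,i_m\}\cup J$. Hence every equivalence class $\mathcal C$ has at most $(m+2)^m\le(3m)^m$ members, and
\[
\E\Big|\sum_I\Phi_IY_I\Big|^2=\sum_{\mathcal C}\E\Big|\sum_{I\in\mathcal C}Y_I\Big|^2\le(3m)^m\sum_I\E|Y_I|^2 .
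\]
This proves Eq.~\eqref{eq:moment}.

\emph{Higher moments.} Let $A_k=\nabla^kf(Z)$, so that $f(Z+\Xi)-f(Z)=\sum_{k\ge1}\langle A_k,\Xi^{\otimes k}\rangle/k!$, a finite sum. Apply Eq.~\eqref{eq:moment} with $B=A_k^{\otimes q}$ and $m=kq$. Since $k!\ge(k/e)^k$ and $\sqrt3\,e<5$,
\[
\frac1{k!}\Big(\E|\langle A_k,\Xi^{\otimes k}\rangle|^{2q}\Big)^{1/(2q)}\le\frac{(\sqrt3\,kq\sqrt\kappa)^k}{k!}\|A_k\|\le(5q\sqrt\kappa)^k\|A_k\|\le4^{-k}\tol_\lambda(f;Z).
\]
By Minkowski's inequality, the $L^{2q}$ norm of $f(Z+\Xi)-f(Z)$ is at most $\tol_\lambda(f;Z)/3$. If the tolerance is positive, Markov's inequality completes the proof. If it is zero, $f$ is constant and there is nothing to prove.
\end{proof}

\subsection{Proof of Theorem \ref{thm:transfer}}
\begin{proof}
Drawing $X$ takes $O(npd)$ operations, and a run in complex arithmetic takes $O(T)$. There are $4gK$ runs, which gives the runtime bound.

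We turn to correctness, and omit the column index $t$. By Eq.~\eqref{eq:V}, for fixed phases,
\begin{equation}\label{eq:Vmom}
\E|V_i|^2\le\mu\gamma\quad(i\in[p]),\qquad
\E V_iV_{N+j}=\mu\,\omega\zeta_i\zeta_{N+j}\langle{\bf a}_i,{\bf b}_j\rangle\quad(i,j\in[N]).
\end{equation}
In addition, $\E V_iV_{i'}=0$ whenever $i,i'$ lie in the same half of $[p]$, including $i=i'$. We first show that $X=Z+\Xi$, where $Z$ is a real sample from the relevant distribution and $\Xi$ is an independent perturbation as in Lemma \ref{lem:phase}.

\emph{No-instances.} Fix any $\omega\in\Omega$, and take $Z=G$ and $\Xi=\sqrt\mu(U+\ii U')+V$. The law of $U+\ii U'$ is unchanged when its rows are multiplied by phases. Hence $\Xi$ has the law of $\Phi\Xi^0$ with $J=\emptyset$, where $\Xi^0$ is defined like $\Xi$ with all $\zeta_i=1$. By Eqs.~\eqref{eq:Vmom} and \eqref{eq:cond}, a column $\xi$ of $\Xi^0$ satisfies
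\begin{equation}\label{eq:check}
\E|\xi_i|^2\le2\mu+\mu\gamma\le\kappa,\qquad|\E\xi_i\xi_j|\le\mu/g\le\kappa/\sqrt n .
\end{equation}

\emph{Yes-instances.} Let $u\le N<v$ be the two rows of the exceptional pair. Condition on $\zeta_u$ and $\zeta_v$, and fix $\omega\in\Omega$ with $|\omega\zeta_u\zeta_v-1|\le1/g$. We have
\[
(1+\mu)I=(I+\mu E_{uv})+\mu(I-E_{uv}),
\]
and both summands are positive semi-definite. So, without changing the law of $X$, we may replace $G+\sqrt\mu\,U$ by $Z+\sqrt\mu\,U''$. Here $Z$ and $U''$ are independent of each other and of all other variables, with i.i.d.\ columns from $N(0,I+\mu E_{uv})$ and $N(0,I-E_{uv})$, respectively. Then $X=Z+\Xi$ with $\Xi=\sqrt\mu(U''+\ii U')+V$.

The rows of $U''+\ii U'$ outside $J=\{u,v\}$ are independent of one another and of the rows in $J$, and each is invariant in law under a phase. Hence $\Xi$ has the law of $\Phi\Xi^0$, where $\Xi^0$ is defined like $\Xi$ with $\zeta_i=1$ for $i\notin J$. A column of $\Xi^0$ satisfies $\E\xi\xi^T=\E VV^T-\mu E_{uv}$. The $(u,v)$ entry of this matrix is $\mu(\omega\zeta_u\zeta_v-1)$, which has modulus at most $\mu/g$. All other moments are bounded as before, so Eq.~\eqref{eq:check} holds again.

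\emph{The runs.} In either case, consider the $K$ runs for the fixed $\omega$. Let $\pi$ be the row permutation of run $r$. The matrix $\pi Z$ is distributed according to $\HH_0$ for a no-instance, and according to $\HH_1$ for a yes-instance. Let $\mathcal E_r$ be the event that on $\pi Z$, with the internal randomness of run $r$, the detector stops in time with the correct decision for all admissible reads. These events do not involve the perturbations $\Xi$. They are independent, and each has probability at least $2/3$. By Hoeffding's inequality, more than $K/2$ of them occur, except with probability $e^{-K/18}\le p^{-5}$.

Next, condition on $Z$, on $\pi$ and on the internal randomness of run $r$. This fixes the library and does not change the law of $\Xi$. By Lemma \ref{lem:phase} and a union bound, except with probability $M9^{-q}\le p^{-6}$, every $f$ in the library satisfies
\[
|\operatorname{Re}f(\pi X)-f(\pi Z)|\le|f(\pi X)-f(\pi Z)|\le\tol_\lambda(f;\pi Z).
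\]
In that case the run coincides with an execution of the detector on $\pi Z$ with admissible reads. If $\mathcal E_r$ also occurs, its decision is correct.

For a yes-instance it suffices that the majority be correct for the chosen $\omega$. For a no-instance we take a union bound over the $4g\le4p$ values of $\omega$. In both cases the error probability is at most $4p(p^{-5}+Kp^{-6})$, which is below $p^{-3}$ for large $p$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:gap}}

We use the following result of Rubinstein \cite[Theorem 3.1]{Rub}. Alice and Bob each hold a vector in $\{0,1\}^m$. For every $2\le\tau\le m$ there is a computationally efficient protocol with three steps. Merlin sends Alice $O(m\log\tau/\tau)$ bits, Alice and Bob toss $O(\log m)$ shared coins, and Bob sends Alice $O(\tau\log\tau)$ bits. If the vectors are orthogonal, some message of Merlin makes Alice accept for all coins. Otherwise, for every message of Merlin, she accepts with probability at most $1/2$.

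\begin{proof}[Proof of Lemma \ref{lem:gap}]
Choose a constant $\tau=\tau(c,\eta)$ so that Merlin has at most $N^\eta$ possible messages. Repeat the last two steps $\lceil\log_2(2eg)\rceil$ times independently, and accept only if all repetitions accept. A non-orthogonal pair is now accepted with probability at most $1/(2eg)$. Bob's combined message lies in a set $\mathcal W$ of size $g^{O(1)}$, where the exponent depends only on $\tau$.

Draw $L=\lceil10g\log N\rceil$ independent coin strings for the repeated protocol. For each message of Merlin, define vectors indexed by $(l,y)\in[L]\times\mathcal W$ by
\begin{align*}
({\bf a}_i)_{l,y}&=L^{-1/2}\,\mathbf 1[\text{Alice, with her $i$-th vector and the $l$-th coins, accepts }y],\\
({\bf b}_j)_{l,y}&=L^{-1/2}\,\mathbf 1[\text{Bob, with his $j$-th vector and the $l$-th coins, sends }y].
\end{align*}
Then $\|{\bf a}_i\|^2\le|\mathcal W|$, $\|{\bf b}_j\|=1$ and $d=L|\mathcal W|$. These meet the stated bounds for a suitable $C$. The inner product $\langle{\bf a}_i,{\bf b}_j\rangle$ is the fraction of the $L$ coin strings on which the protocol accepts. For an orthogonal pair it equals $1$ for some message of Merlin. For a non-orthogonal pair and any message, the expected number of accepting strings is at most $L/(2eg)$. By Chernoff's bound, their number reaches $L/g$ with probability at most $2^{-L/g}\le N^{-6}$. So, except with probability $N^{-3}$, all non-orthogonal pairs have inner product at most $1/g$, for all messages.

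It remains to isolate one orthogonal pair. For each integer $1\le\alpha\le\log_2(4N)$, draw two independent subsets $\mathcal A_\alpha,\mathcal B_\alpha\subseteq[N]$, which contain each index independently with probability $2^{-\alpha}$. For every message and every pair $(\alpha,\alpha')$, output the instance in which ${\bf a}_i$ is replaced by zero for $i\notin\mathcal A_\alpha$, and ${\bf b}_j$ is replaced by zero for $j\notin\mathcal B_{\alpha'}$.

If each of $k\ge1$ items is kept with probability $\theta\in(\frac1{4k},\frac1{2k}]$, exactly one is kept with probability $k\theta(1-\theta)^{k-1}\ge1/8$. Apply this first to the indices $i$ that have an orthogonal partner, and then to the partners of the surviving index. If an orthogonal pair exists, then with probability at least $1/64$ some $\mathcal A_\alpha\times\mathcal B_{\alpha'}$ contains exactly one such pair. With the right message of Merlin, this gives a yes-instance. Repeating the isolation step $400$ times lowers its failure probability below $0.002$. If no orthogonal pair exists, all outputs are no-instances. The bounds on the number of instances and on the runtime follow from the construction.
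\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}
\begin{proof}
Let $c$ be given by the real OV hypothesis for $\epsilon/2$. Let $C$ be given by Lemma \ref{lem:gap} for this $c$ and $\eta=\epsilon/4$. Choose a rational $\delta>0$ with
\[
(9C+12)\delta\le\epsilon/4 .
\]
Suppose that a detector as in the theorem exists. Given an OV instance of size $N$, put $p=2N$ and $g=\lceil n^{8\delta}\rceil$. All inequalities below hold for large $p$.

We have $2\le g\le N$ and $\log p\le n^\delta$. Hence, in Theorem \ref{thm:transfer}, $q\le5n^{2\delta}$ and $\kappa\ge10^{-4}n^{-6\delta}\ge n^{-7\delta}$. The instances of Lemma \ref{lem:gap} have $\gamma\le n^{9C\delta}$ and $d\le n^{(9C+1)\delta}$. Therefore
\[
3\mu\gamma\le3n^{-1/2+(9C+1)\delta}\le n^{-7\delta}\le\kappa,\qquad\mu\sqrt n\le n^\delta\le\kappa g,
\]
and Eq.~\eqref{eq:cond} holds.

Run Algorithm \ref{alg} on every instance, and report an orthogonal pair if some answer is ``yes''. The error probability is at most $0.01+O(p^{\eta-3}\log^2p)<1/3$. Since $np\le p^{2-\epsilon}$, these calls take
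\[
O\big(p^{\eta}g\log^3p\,(p^{2-\epsilon}+npd)\big)=O\big(p^{2-3\epsilon/4}n^{(9C+12)\delta}\big)=O(p^{2-\epsilon/2})
\]
operations. Constructing the instances takes $p^{1+\epsilon/2}\operatorname{polylog}p=O(p^{2-\epsilon/2})$ operations. This contradicts the choice of $c$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:sign}}
\begin{proof}
Kelley and Meka \cite[Lemma 1.6]{KM} proved the following, for an absolute constant $C_1$. If $h$ is a polynomial of degree at most $D$ and $G$ is standard Gaussian, then with probability at least $1-\theta$,
\[
\|\nabla^kh(G)\|\le(C_1D^3/\theta)\,\|\nabla^{k-1}h(G)\|\qquad\text{for all }1\le k\le D.
\]
Under $\HH_1$, condition on the pair $\{u,v\}$. In both cases $\Sigma\succeq I/2$, and we may write $Z=\Sigma^{1/2}G$. Apply the above to $h(G)=f(\Sigma^{1/2}G)$ with $\theta=1/12$. By the chain rule, with probability at least $11/12$,
\[
\|\nabla^kf(Z)\|\le2^{k/2}\|\nabla^kh(G)\|\le(17C_1D^3)^k|f(Z)|\qquad\text{for all }k\ge1 .
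\]
The claim follows with $C_0=\max\{1,34C_1\}$. The spare factor $D$ in the lemma makes it immaterial whether mixed derivatives are counted with multiplicity, since this changes the $k$-th norm by a factor of at most $\sqrt{k!}\le D^k$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:ptf}}
\begin{proof}
Let $\delta_0$ be the constant constructed in the proof of Theorem \ref{thm:main} for $\epsilon/2$, now starting from the standard OV hypothesis. We take $\delta\le\delta_0/5$, and decrease it further below. Suppose that $f$ is a successful test of degree $D\le n^\delta$ that has an evaluation algorithm as in the theorem. Put $\lambda=n^{-\delta_0}$, which is at most $1/(C_0D^4)$ for large $p$.

We repeat the proofs of Theorems \ref{thm:transfer} and \ref{thm:main}, with the one-element library $\{f\}$. A run now decides $\HH_1$ if $\operatorname{Re}f(X)>0$, where we absorb the row permutation into $X$, $Z$ and $\Xi$. Let $\mathcal E_r$ be the event that the test is correct on $Z$, that $f(Z)\ne0$, and that $\tol_\lambda(f;Z)\le|f(Z)|/2$. As $f$ is not the zero polynomial, $f(Z)\neq0$ almost surely. Hence Lemma \ref{lem:sign} gives $\Pr[\mathcal E_r]\ge3/4-1/12=2/3$. On $\mathcal E_r$, and outside the exceptional event of Lemma \ref{lem:phase},
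\begin{equation}\label{eq:half}
|f(X)-f(Z)|\le|f(Z)|/2 ,
\end{equation}
so the run is correct. It remains to carry out the runs with finite precision.

Since $\E\|\Xi\|^2\le np\kappa\le p^2$, we have $\|\Xi\|\le p^5$ except with probability $p^{-8}$. Suppose that $\|X'-X\|\le\rho\le1$. Expanding $f$ around $Z$, on the same events,
\[
|f(X')-f(X)|\le\sum_{k=1}^D\frac{\|\nabla^kf(Z)\|}{k!}\,k\rho\,(\|\Xi\|+1)^{k-1}\le2\rho\,(2p^5/\lambda)^D|f(Z)| .
\]
For a suitable $\rho=2^{-O(D\log p)}$ this is at most $|f(Z)|/4$. By Eq.~\eqref{eq:half}, $\operatorname{Re}f(X')$ then has the sign of $f(Z)$. To generate such an $X'$, except with probability $p^{-8}$, it suffices to draw the Gaussian variables and the phases, and to compute Eq.~\eqref{eq:X}, with $O(D\log p)$ bits. These additional failure probabilities are negligible in the union bounds.

Finally, $s\mapsto f(\operatorname{Re}X'+s\operatorname{Im}X')$ is a polynomial of degree at most $D$. We evaluate it exactly at $s=0,1,\dots,D$, by $D+1$ calls on $O(D\log p)$-bit matrices. Lagrange interpolation then gives its exact value $f(X')$ at $s=\ii$. With fast integer multiplication, the interpolation costs at most the length of the $D+1$ outputs times a polynomial in $D\log p$.

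Altogether, a run takes time $(p^{2-\epsilon}+npd)(D\log p)^{O(a)}$. Since $D\log p\le n^{2\delta}$, this is $O(p^{2-\epsilon/2}d)$ for small enough $\delta$. This is the bound per run used in the proof of Theorem \ref{thm:main} for $\epsilon/2$. That proof now solves OV in time $O(N^{2-\epsilon/4})$ on an ordinary machine, a contradiction.
\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}
\begin{proof}
Let $k=\lfloor\log p/(8\log n)\rfloor\ge1$, so that $p^{1/16}\le n^k\le p^{1/8}$. Put
\[
m=\lceil96/\delta\rceil,\quad n_0=\Big\lfloor\frac n{km}\Big\rfloor,\quad s=\frac{n_0\mu^2}4,\quad h=\lfloor p^{\delta/64}\rfloor,\quad\theta=\frac14\Big(\frac\mu2\Big)^{2k}.
\]
Since $km=o(\log p)=o(n^\delta)$, for large $p$ we have $s\ge n^\delta$. Therefore
\begin{equation}\label{eq:noise}
h^2n_0^{-k}=4\theta h^2s^{-k}\le4\theta p^{-\delta/32}.
\end{equation}
Take $km$ disjoint blocks of $n_0$ samples, and denote their sample covariance matrices by $S^{b,l}$, for $b\in[m]$ and $l\in[k]$. Partition $[p]$ into $P=\lceil p/h\rceil$ groups of size at most $h$. Define
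\[
F^b_{\mathcal A\mathcal B}=\sum_{i\in\mathcal A,\,j\in\mathcal B}\ \prod_{l=1}^kS^{b,l}_{ij},\qquad
f=\sum_{\{\mathcal A,\mathcal B\}}\ \prod_{b=1}^m(F^b_{\mathcal A\mathcal B})^2-\theta^m,
\]
where the last sum is over pairs of distinct groups. The degree of $f$ is $4km$.

Under $\HH_0$, the terms of $F^b_{\mathcal A\mathcal B}$ are centered and uncorrelated, each with variance $n_0^{-k}$. By Eq.~\eqref{eq:noise}, independence over $b$ and Markov's inequality,
\[
\Pr[f>0]\le p^2(4p^{-\delta/32})^m\le4^m/p\to0.
\]

Under $\HH_1$, with probability $1-o(1)$ the indices $u$ and $v$ lie in distinct groups $\mathcal A$ and $\mathcal B$. Each $S^{b,l}_{uv}$ has mean $\mu$ and variance at most $2/n_0$. Hence all of them are at least $\mu/2$, except with probability $2km/s=o(1)$. The $(u,v)$ term of each $F^b_{\mathcal A\mathcal B}$ is then at least $2\sqrt\theta$. For pairs $(i,j),(i',j')\in\mathcal A\times\mathcal B$ other than $(u,v)$,
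\[
\E\, S^{b,l}_{ij}S^{b,l}_{i'j'}=\frac{\Sigma_{ii'}\Sigma_{jj'}+\Sigma_{ij'}\Sigma_{ji'}}{n_0}=\frac{\mathbf 1[(i,j)=(i',j')]}{n_0}.
\]
So the sum of the other terms has second moment at most $h^2n_0^{-k}$. By Eq.~\eqref{eq:noise}, with probability $1-o(1)$ its absolute value is below $\sqrt\theta$ for every $b$. Then $F^b_{\mathcal A\mathcal B}>\sqrt\theta$ for every $b$, and $f>0$.

As for the runtime, let ${\bf x}^{b,l}_i\in\R^{n_0}$ be the part of row $i$ of $Z$ in block $(b,l)$. Then $F^b_{\mathcal A\mathcal B}=n_0^{-k}\langle{\bf y}^b_{\mathcal A},{\bf y}^b_{\mathcal B}\rangle$, where
\[
{\bf y}^b_{\mathcal A}=\sum_{i\in\mathcal A}{\bf x}^{b,1}_i\otimes\dots\otimes{\bf x}^{b,k}_i .
\]
These vectors have length $n_0^k\le p^{1/8}\le P^{0.17}$, and forming them takes $O(p^{9/8}\log p)$ operations. By Coppersmith's theorem \cite{Cop}, a $P\times P^{0.17}$ matrix can be multiplied by a $P^{0.17}\times P$ matrix in $P^{2+o(1)}$ arithmetic operations. Hence all the $F^b_{\mathcal A\mathcal B}$, and then $f$, can be computed in $p^{2-\delta/32+o(1)}=O(p^{2-\delta/33})$ operations.
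\end{proof}

\end{document}
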